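# UWB and IMU Data Fusion with Unknown Noise Covariance: Global Stochastic Filter and Near-Optimal Long-Run Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper presents a stochastic filter on $\mathbb{SE}_2(3)$ that estimates attitude, position, and linear velocity from Ultra-wideband (UWB) ranging and a 9-axis Inertial Measurement Unit (IMU). All sensors carry white noise whose unknown, time-varying covariance has trace at most $\sigma^2$. The vehicle stays in a known bounded region where the anchors determine its position, its apparent acceleration has a known bound, and the magnetic field is not vertical. For a chosen tolerance $\eta\in(0,1/2]$, the mean square error decays exponentially from every initial estimate to a level of order at most $\sigma^2\ln(1/\eta)$.

Suppose also that the angular velocity is bounded, and that either the motion is fixed in advance or the apparent acceleration is Lipschitz and uniformly non-collinear with the magnetic field. Then, at every noise level, the long-run mean square error exceeds that of any continuous finite-memory filter by at most $\eta\sigma^2$. On stationary flights, the ultimate error is within $\eta\sigma^2$ of that of the exact nonlinear Bayesian filter. For small $\eta$ and $\sigma\le1$, a lower bound shows that this trade-off is optimal up to constants. The filter is randomized, its memory grows with time, and no rate is claimed for the long-run comparisons.

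## I. Introduction

Vehicles that operate without satellite signals need another source of attitude, position, and velocity. A UWB tag combined with an IMU is a light and inexpensive choice. Both devices are noisy, however, and their noise statistics change with vibration and with the radio environment. A navigation filter should therefore recover from any initialization and attenuate noise well without being told these statistics.

Hashim, Eltoukhy, and Vamvoudakis [1] designed a nonlinear stochastic complementary filter for this problem. Their Theorem 1 states that the errors are almost semi-globally uniformly ultimately bounded (SGUUB) in mean square when the gyroscope and accelerometer noise has an unknown bounded covariance. The analysis treats the UWB position and the body-frame directions as exact. It also identifies one of those directions with gravity, which presumes small acceleration. The resulting bound is not compared with the accuracy that other filters could achieve.

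Deterministic designs offer several forms of convergence. Almost global results are given in [2], [3], semi-global exponential stability in [4], and global exponential stability in [5], [6], under observability conditions on the motion. These results do not establish optimal accuracy under noise. Optimality of Kalman-type nonlinear filters is known in limiting regimes, such as vanishing noise [7] or a growing number of environmental measurements [8].

The closest accuracy guarantees come from universal filtering, where an unbiased estimate of the unobserved loss drives an online learning rule. This idea gives competitive filters for finite alphabets with a known channel [9], and for linear filtering of a directly observed signal with known noise variance [10], [11]. The absence of ground truth is also a central difficulty in recent work on learning linear state estimators [12]. In navigation, the state is observed indirectly through nonlinear maps, the covariance is unknown, and feedback can make the motion depend on past noise.

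This work constructs a new filter for the problem of [1]. Its contributions are the following:

1. Almost SGUUB is strengthened to a global exponential bound on every moment of the error, with noise in all sensors and without the small-acceleration approximation. This requires a bounded flight region, nondegenerate anchors, bounded acceleration, and a nonvertical magnetic field (Assumptions 1 and 2).
2. Under further regularity of the motion (Assumption 3), the same filter matches every continuous finite-memory filter in the long run, up to $\eta\sigma^2$. On stationary flights it matches the best causal filter up to the same tolerance. The noise need not be small.
3. Under the same assumptions, the state is reconstructed from subsequent measurements with arbitrarily small conditional bias. The reconstruction does not use the covariance, and one version allows feedback.
4. For small $\eta$ and $\sigma\le1$, the ultimate bound of order $\min\{\sigma^2\ln(1/\eta),1\}$ is shown to be the best one compatible with item 2.

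Section II introduces notation, and Section III formulates the problem. Section IV presents the filter and the main theorem. Section V proves the lower bound, and Section VI concludes. The Appendix constructs the delayed reconstruction.

## II. Preliminaries

The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, with inner product $\langle\cdot,\cdot\rangle$. For a random variable $U$, let $\|U\|_{L^p}=(\mathbb E\|U\|^p)^{1/p}$. The matrix $[u]_\times$ satisfies $[u]_\times v=u\times v$, and $\|R\|_{\rm I}=\frac14{\rm Tr}\{\mathbf I_3-R\}$ for $R\in\mathbb{SO}(3)$.

An element $X\in\mathbb{SE}_2(3)$ is identified with its triple $(R,P,V)\in\mathbb R^{15}$. Thus
$$
\|X-\hat X\|^2=8\|R\hat R^\top\|_{\rm I}+\|P-\hat P\|^2+\|V-\hat V\|^2
$$
collects the three navigation errors considered in [1].

All processes are defined on a probability space with a filtration $(\mathcal F_t)$ satisfying the usual conditions. Stochastic integrals are Itô integrals unless marked by $\circ$, which denotes Stratonovich integration. For a kernel $\kappa$, write $(\kappa*dZ)(t)=\int_0^t\kappa(t-u)\,dZ(u)$.

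## III. Problem Formulation

### A. UWB Ranging

Let $h_i$ be the anchor positions. The vector $H(P)$ stacks either the Time of Arrival (TOA) ranges $\|P-h_i\|$ or the Time Difference of Arrival (TDOA) values $\|P-h_j\|-\|P-h_i\|$. In both cases $H$ is globally Lipschitz. Let $\mathcal D\subset\mathbb R^3$ be a known compact region within range of the anchors.

**Assumption 1.** There is a smooth, compactly supported map $F$ such that $F(H(P))=P$ for all $P\in\mathcal D$.

This holds whenever one of the least-squares positioning formulas in [1, Section III] is well defined throughout $\mathcal D$. Those formulas extract $P$ from $(A^\top A)^{-1}A^\top B$, where $A$ and $B$ are polynomial in the ranging data. If $A$ has full column rank on $H(\mathcal D)$, the formula is smooth near this compact set, and multiplication by a cutoff gives $F$. For TOA, four non-coplanar anchors suffice.

### B. Kinematics and Inertial Measurements

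Let $g$ be the gravity vector and $m$ the unit direction of the magnetic field. The vehicle obeys
$$
\dot R=R[\Omega]_\times,\qquad \dot P=V,\qquad \dot V=Ra+g. \tag{1}
$$
The angular velocity $\Omega$ and the apparent acceleration $a$ are progressively measurable and locally integrable, and $X(0)$ is $\mathcal F_0$-measurable. In particular, the inputs may be generated by feedback.

The integrated gyroscope, accelerometer, magnetometer, and UWB outputs form $Y=(Y_\Omega,Y_a,Y_m,Y_d)\in\mathbb R^q$, where
$$
dY=y\,dt+dM,\qquad y=(\Omega,\ a,\ R^\top m,\ H(P)),\qquad dM=\mathcal Q\,d\beta. \tag{2}
$$
Here $\beta$ is an $(\mathcal F_t)$-Brownian motion, and $Y(t)=0$ for $t\le0$. The blocks of $y$ and $M$ carry the same subscripts as those of $Y$. The unknown matrix $\mathcal Q(t)$ is progressively measurable. It may be singular, correlate different sensors, and depend on the past. A motion together with its noise is called a *flight*.

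### C. Navigation Problem

**Assumption 2.** One has $m\times g\ne0$. Almost surely, for all $t$,
$$
P(t)\in\mathcal D,\qquad \|a(t)\|\le a_M,\qquad \|\mathcal Q(t)\|\le\sigma.
$$
The constant $a_M$ is known, and $\sigma$ is unknown.

Put $c_m=\frac12\|m\times g\|$ and $r_D=\max_{P\in\mathcal D}\|P\|$. Taylor's formula over one time unit gives
$$
\|V\|\le v_M:=2r_D+\tfrac12(a_M+\|g\|).
$$
The state therefore lies in the compact set
$$
\mathcal X=\{(R,P,V)\in\mathbb{SE}_2(3):\|P\|\le r_D,\ \|V\|\le v_M\},
$$
whose diameter is denoted by $D$.

The next assumption is needed only for the comparison with other filters.

**Assumption 3.** The angular velocity is bounded by a constant, and one of the following holds:

- **(a)** The entire motion is $\mathcal F_0$-measurable. This covers prescribed trajectories and random trajectories drawn independently of $\beta$.
- **(b)** The function $t\mapsto a(t)$ has a deterministic Lipschitz constant, and $\|m\times Ra\|$ is bounded below by a positive constant. Feedback is allowed.

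The designer knows which alternative holds, but none of the constants in Assumption 3.

For $r>0$, let $W_r(t)=(Y(t-r+u)-Y(t-r))_{0\le u\le r}$ be the latest measurement window. It belongs to the space $\mathcal W_r$ of continuous paths starting at zero, equipped with the uniform norm.

**Definition 1.** A *continuous finite-memory filter* is an estimate $X^\phi(t)=\phi(W_r(t))$, where $r\in\mathbb N$ and $\phi:\mathcal W_r\to\mathbb{SE}_2(3)$ is continuous.

**Definition 2.** A flight is *stationary* if the law of $(X(t+\cdot),Y(t+\cdot)-Y(t))$ does not depend on $t\ge0$. For such a flight, define
$$
J(t)=\inf\mathbb E\|X'-X(t)\|^2,\qquad J^\star=\lim_{t\to\infty}J(t),
$$
where the infimum is over all $\mathbb{SE}_2(3)$-valued measurable functions $X'$ of $(Y(u))_{u\le t}$.

Stationarity makes $J$ nonincreasing, so the limit exists. The number $J^\star$ is the steady-state error of the exact Bayesian filter, which knows the laws of the motion and the noise. Ergodicity is not assumed.

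**Lemma 1** ([13, Chapter IV]). Let $N$ be a continuous local martingale starting at zero, whose quadratic variation at time $t$ has trace at most $b^2$. Then $\|N(t)\|_{L^p}\le Cb\sqrt p$ for all $p\ge2$, where $C$ depends only on the dimension.

**Lemma 2** ([14, Theorem 2.2]). Let $l_j(u)\in[-B,B]$ for $1\le j\le n$ and $0\le u<N$. For $\gamma>0$, define probability weights $w_j(u)\propto\exp(-\gamma\sum_{v<u}l_j(v))$. Then, for every $j$,
$$
\sum_{u=0}^{N-1}\Big(\sum_iw_i(u)l_i(u)-l_j(u)\Big)\le\frac{\ln n}{\gamma}+\frac{\gamma NB^2}{2}.
$$

Fix one alternative of Assumption 3. Let $\mathcal C_n$ be the class of flights satisfying Assumptions 1–3 with $\sigma\le n$ and $\|\Omega\|\le n$. Under (b), require also that $a$ be $n$-Lipschitz and that $\|m\times Ra\|\ge1/n$. Every flight satisfying the assumptions belongs to $\mathcal C_n$ for all large $n$.

**Lemma 3.** Let $\tau=(2v_M+1)/\|m\times g\|$. For each $n$ there is a bounded continuous map $\mathcal L_n:\mathcal W_\tau\to\mathbb R^{15}$ such that $L_n(t)=\mathcal L_n(W_\tau(t+\tau))$ satisfies
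$$
\big\|\mathbb E[L_n(t)\mid\mathcal F_t]-X(t)\big\|\le1/n\quad\text{almost surely} \tag{3}
$$
for every $t\ge0$ and every flight in $\mathcal C_n$.

The proof is given in the Appendix. The reconstruction $L_n(t)$ may have a very large variance, and it is available only at time $t+\tau$. Its purpose is to score estimates made at time $t$.

## IV. Stochastic Navigation Filter

The filter consists of a complementary stage, a selection stage, and a gate that chooses between their outputs.

### A. Complementary Stage

Choose gains $\ell,k>0$ with $4\ell^2r_D\le c_m$, and set
$$
\kappa(t)=\tfrac12\ell^3t^2e^{-\ell t},\qquad \bar\kappa(t)=\int_t^\infty\kappa(u)\,du.
$$
Then $\int_0^\infty\kappa=1$, $\kappa(0)=\kappa'(0)=0$, and $\int_0^\infty|\kappa''|\le4\ell^2$.

Let $\pi$ be the projection onto the ball of radius $r_D$ about the origin. With $F'$ denoting the Jacobian of $F$, define
$$
G(u,v)=\int_0^1F'(v+\theta(u-v))\,d\theta.
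$$
This matrix is bounded and Lipschitz, and $F(u)-F(v)=G(u,v)(u-v)$. Define also a regularized form of the TRIAD frame [15]:
$$
\mathcal T(u,v)=[\,u_1,\ u_2,\ u_1\times u_2\,],\qquad
u_1=\frac{u}{\max\{1,\|u\|\}},\qquad
u_2=\frac{u_1\times v}{\max\{c_m,\|u_1\times v\|\}}.
$$

Let $\hat X_0=(\hat R_0,\hat P_0,\hat V_0)$ be any initial estimate. The ranging data are converted into position increments $dZ$ by
$$
\begin{cases}
d\bar y=k(dY_d-\bar y\,dt),\qquad \bar y(0)=H(\hat P_0),\\
\hat y=H(\pi\bar P),\\
dZ=F(\hat y)\,dt+G(\bar y,\hat y)(dY_d-\hat y\,dt).
\end{cases} \tag{4}
$$
The attitude is estimated by the matrix $S$ in
$$
\begin{cases}
d\Gamma=\Gamma[\circ\,dY_\Omega]_\times,\qquad \Gamma(0)=\hat R_0,\\
\mu=\kappa*(\Gamma\,dY_m)+\bar\kappa\,m,\\
\xi=\kappa*(\Gamma\,dY_a)-\bar\kappa\,g+\kappa\hat V_0,\\
z=\kappa''*dZ-\kappa'\hat P_0-g,\\
S=\mathcal T(m,z)\,\mathcal T(\mu,\xi)^\top\Gamma.
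\end{cases} \tag{5}
$$
Averaging the accelerometer in a gyro-integrated frame is a known idea from in-flight alignment [16] and orientation filtering [17]. The translational estimates are
$$
\begin{cases}
d\bar P=\bar V\,dt+2\ell(dZ-\bar P\,dt),&\bar P(0)=\hat P_0,\\
d\bar V=S\,dY_a+g\,dt+\ell^2(dZ-\bar P\,dt),&\bar V(0)=\hat V_0.
\end{cases} \tag{6}
$$

Each convolution in (5) is realized by a stable third-order linear filter. All coefficients are locally Lipschitz, and $\Gamma$ remains in $\mathbb{SO}(3)$. The other states obey stable linear equations whose inputs have bounded drift and diffusion coefficients. Hence (4)–(6) have a unique global solution, and these states have uniformly bounded moments. The integral $Z$ is not stored, since only $dZ$ is used.

The output $X_{\rm c}$ of this stage is a nearest point of $\mathcal X$ to $(S,\bar P,\bar V)$, with ties resolved by a Borel rule.

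### B. Selection Stage

A *candidate* is specified by a memory $r\in\mathbb N$ and finitely many paths from a fixed countable dense subset of $\mathcal W_r$. Each path is assigned a point from a fixed countable dense subset of $\mathcal X$. The candidate outputs the point assigned to the path nearest to $W_r(t)$, with ties resolved by the least index. Enumerate all candidates as $x_1(t),x_2(t),\ldots$, with memories $r_1,r_2,\ldots$.

At level $n$, the first $n$ candidates receive the scores
$$
\hat e_j(t)=\|x_j(t)\|^2-2\langle x_j(t),L_n(t)\rangle.
$$
Scoring against a noisy substitute for the truth follows the principle used in [9], [10], [18]. Let $B_n\ge1$ be a deterministic bound on $|\hat e_j|$, and put
$$
\gamma_n=\frac1{nB_n^2},\qquad N_n=\lceil1+2n^2B_n^2\ln n\rceil.
$$
Define probability weights on $\{1,\ldots,n\}$ by
$$
w^u_j(t)\propto\exp\Big(-\gamma_n\sum_{i=1}^u\hat e_j(t-i\tau)\Big),\qquad
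w_j(t)=\frac1{N_n}\sum_{u=0}^{N_n-1}w_j^u(t). \tag{7}
$$
These weights use measurements only up to time $t$. Level $n$ is active on $[T_n,T_{n+1})$, where
$$
T_1=0,\qquad T_n=n\tau\sum_{i\le n}N_i+\max_{i\le n}r_i\quad(n\ge2).
$$

The filter carries an $(\mathcal F_t)$-Poisson clock with rate $t$ at time $t$ and independent uniform marks. When the clock rings, the mark is used to draw an index $j$ with probability $w_j(t)$. The value $x_j(t)$ is then held until the next ring. Call the held value $X_{\rm w}$, and give it any value in $\mathcal X$ before the first ring.

### C. Noise Adaptation and Main Result

The measurements determine their quadratic variation,
$$
\langle Y\rangle(t)=\|Y(t)\|^2-2\int_0^tY^\top dY=\int_0^t\|\mathcal Q\|^2du,
$$
which is taken to be zero at negative times. Define
$$
\hat\sigma(t)^2=\max_{0\le u\le t}\big(\langle Y\rangle(u)-\langle Y\rangle(u-1)\big).
$$
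The process $\hat\sigma$ is continuous and nondecreasing, and $0\le\hat\sigma\le\sigma$. For a gain $K>0$, the navigation estimate is
$$
\hat X=\begin{cases}
X_{\rm w},&\|X_{\rm w}-X_{\rm c}\|\le2K\hat\sigma,\\
X_{\rm c},&\text{otherwise}.
\end{cases} \tag{8}
$$
Restricting an adaptive estimate to a neighborhood of a safe one is in the spirit of limited-translation estimators [19].

**Theorem 1.** Let Assumptions 1 and 2 hold, and fix $\ell>0$ with $4\ell^2r_D\le c_m$. There is a constant $k_0$, and for each $k\ge k_0$ there are constants $K_0$ and $C$, with the following property. For every $\eta\in(0,1/2]$, the filter (4)–(8) with $K=K_0\sqrt{\ln(1/\eta)}$ satisfies the statements below for every $\sigma\ge0$ and every $\hat X_0\in\mathbb{SE}_2(3)$.

**(i)** For all $t\ge0$ and $p\ge2$,
$$
\|\hat X(t)-X(t)\|_{L^p}\le Ce^{-\ell t/4}\|\hat X_0-X(0)\|_{L^p}+C\sigma\sqrt{p+\ln(1/\eta)}. \tag{9}
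$$

**(ii)** If Assumption 3 also holds, then for every continuous finite-memory filter $X^\phi$,
$$
\limsup_{T\to\infty}\frac1T\int_0^T\Big(\mathbb E\|\hat X-X\|^2-\mathbb E\|X^\phi-X\|^2\Big)dt\le\eta\sigma^2. \tag{10}
$$

**(iii)** If Assumption 3 holds and the flight is stationary, then
$$
\limsup_{t\to\infty}\mathbb E\|\hat X(t)-X(t)\|^2\le J^\star+\eta\sigma^2. \tag{11}
$$

The constants depend only on $H,F,\mathcal D,a_M,m,g,\ell$, except that $K_0$ and $C$ also depend on $k$. The ungated estimate $X_{\rm w}$ satisfies (ii) and (iii) with $\eta=0$.

**Proof.** Put $e=\|X_{\rm c}-X\|$ and $e_0=\|\hat X_0-X(0)\|$. Steps 1–3 establish that, for every $s>0$ and $p\ge2$,
$$
\big\|e(t)\mathbf 1_{\{\hat\sigma(t)\le s\}}\big\|_{L^p}\le C_0\,b(t),\qquad
b(t):=e^{-\ell t/4}\|e_0\|_{L^p}+s\sqrt p. \tag{12}
$$
In those steps, $C$ denotes constants that depend only on $H,F,\mathcal D,a_M,m,g,\ell$. The constant $C_0$ may also depend on $k$.

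*Step 1: Localization.* Keep the motion unchanged, but set $\mathcal Q=0$ after the stopping time $\inf\{u:\hat\sigma(u)>s\}$. By pathwise uniqueness, the resulting complementary stage agrees with the original one at time $t$ on $\{\hat\sigma(t)\le s\}$. It therefore suffices to prove (12) without the indicator, assuming that
$$
\int_u^t\|\mathcal Q\|^2\le s^2(1+t-u),\qquad 0\le u\le t. \tag{13}
$$

For a process $U$, write $|U|_*=\sup_t\|U(t)\|_{L^p}/b(t)$. Convolution with a kernel bounded by $e^{-\ell t/2}$ increases this norm by at most the factor $4/\ell$.

If $|\psi(t)|\le Ce^{-\ell t/2}$ and $A$ is predictable with $\|A\|\le C$, then
$$
\|(\psi*(A\,dM))(t)\|_{L^p}\le Cs\sqrt p. \tag{14}
$$
To see this, fix $t$, bound the quadratic variation by summing (13) over unit intervals, and apply Lemma 1. The kernels $\kappa,\kappa',\kappa'',\bar\kappa$ satisfy the required exponential bound, even after multiplication by $\sqrt{1+t}$.

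*Step 2: Attitude error.* The identity $F(y_d)-F(\hat y)=G(y_d,\hat y)(y_d-\hat y)$ turns (4) into
$$
dZ=(P+\Delta)\,dt+G(\bar y,\hat y)\,dM_d,\qquad
\Delta=\big(G(\bar y,\hat y)-G(y_d,\hat y)\big)(y_d-\hat y). \tag{15}
$$
The process $\Delta$ is bounded, so $|\Delta|_*<\infty$.

Let $\Theta=R\Gamma^\top$. In its differential the terms containing $\Omega$ cancel:
$$
d\Theta=-R[dM_\Omega]_\times\Gamma^\top+\tfrac12R\sum_i[\mathcal Q_\Omega^i]_\times^2\Gamma^\top dt,
$$
where $\mathcal Q_\Omega^i$ are the columns of the gyroscope block of $\mathcal Q$. With $x=s\sqrt{1+t-u}$, Lemma 1, (13), and the boundedness of $\Theta$ give
$$
\|\Theta(t)-\Theta(u)\|_{L^p}\le C\min\{1,x\sqrt p+x^2\}\le Cs\sqrt{p(1+t-u)}. \tag{16}
$$
Also, $\|\Theta(0)-\mathbf I_3\|\le e_0$.

Define $z_*=\kappa''*(P\,dt)-\kappa'P(0)-g$. Since $|\kappa'(t)|\le\int_t^\infty|\kappa''|$,
$$
\|z_*+g\|\le4\ell^2r_D\le c_m,\qquad\text{and hence}\qquad\|m\times z_*\|\ge c_m. \tag{17}
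$$
Two integrations by parts and (1) yield
$$
z_*=\kappa*(Ra\,dt)-\bar\kappa\,g+\kappa V(0).
$$
Write $E(t,u)=\Theta(t)\Theta(u)^\top-\mathbf I_3$. Using $\Gamma=\Theta^\top R$ in (5), one finds
$$
\begin{aligned}
\Theta\mu-m&=\int_0^t\kappa(t-u)E(t,u)m\,du+\Theta\big(\kappa*(\Gamma dM_m)\big)+\bar\kappa(\Theta-\mathbf I_3)m,\\
\Theta\xi-z_*&=\int_0^t\kappa(t-u)E(t,u)R(u)a(u)\,du+\Theta\big(\kappa*(\Gamma dM_a)\big)\\
&\qquad-\bar\kappa(\Theta-\mathbf I_3)g+\kappa\big(\Theta\hat V_0-V(0)\big),\\
z-z_*&=\kappa''*\big(\Delta\,dt+G(\bar y,\hat y)\,dM_d\big)-\kappa'\big(\hat P_0-P(0)\big).
\end{aligned}
$$
Here $\|\Theta\hat V_0-V(0)\|\le e_0+v_M\|\Theta-\mathbf I_3\|$. Minkowski's inequality, (14), and (16) now give
$$
|\Theta\mu-m|_*+|\Theta\xi-z_*|_*\le C,\qquad |z-z_*|_*\le C(1+|\Delta|_*). \tag{18}
$$

By (17), $\mathcal T(m,z_*)$ is a rotation matrix. Both normalizations in $\mathcal T$ are Lipschitz, and
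$$
\|u_1\times v-m\times z_*\|\le\|v-z_*\|+\|z_*\|\,\|u-m\|.
$$
Consequently, for all $u$ and $v$,
$$
\|\mathcal T(u,v)-\mathcal T(m,z_*)\|\le C(\|u-m\|+\|v-z_*\|).
$$
The map $\mathcal T$ is bounded and satisfies $\mathcal T(\Theta u,\Theta v)=\Theta\mathcal T(u,v)$. Hence $S=\mathcal T(m,z)\mathcal T(\Theta\mu,\Theta\xi)^\top R$, and (18) implies
$$
|S-R|_*\le C(1+|\Delta|_*). \tag{19}
$$

*Step 3: Translational error.* Let $\tilde P=P-\bar P$ and $\tilde V=V-\bar V$. With $G=G(\bar y,\hat y)$, equations (6) and (15) give
$$
\begin{aligned}
d\tilde P&=(\tilde V-2\ell\tilde P)\,dt-2\ell(\Delta\,dt+G\,dM_d),\\
d\tilde V&=\big((R-S)a-\ell^2\tilde P\big)dt-S\,dM_a-\ell^2(\Delta\,dt+G\,dM_d).
\end{aligned}
$$
All eigenvalues of the homogeneous system equal $-\ell$. Variation of constants, (14), and (19) therefore imply
$$
|\tilde P|_*+|\tilde V|_*\le C_1(1+|\Delta|_*), \tag{20}
$$
where $C_1$ does not depend on $k$.

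Since $y_d$ is Lipschitz in time, the first equation of (4) gives
$$
\|\bar y-y_d\|\le\frac Ck+Ce_0e^{-kt}+k\Big\|\int_0^te^{-k(t-u)}dM_d\Big\|.
$$
Moreover, $\|\Delta\|\le C\|\bar y-y_d\|\min\{\|\tilde P\|,2r_D\}$. Use the factor $\|\tilde P\|$ with the term $C/k$, and the factor $2r_D$ with the other two terms. For $k\ge\ell$, this yields
$$
|\Delta|_*\le\frac{C_2}{k}|\tilde P|_*+C_2(1+k), \tag{21}
$$
where $C_2$ does not depend on $k$.

Take $k\ge k_0:=\max\{\ell,2C_1C_2\}$. Because $|\Delta|_*$ is finite, (20) and (21) give $|\Delta|_*\le1+2C_2(1+k)$. Passing to a nearest point of $\mathcal X$ at most doubles the distance to $X\in\mathcal X$. Thus (19) and (20) prove (12).

*Step 4: The gate.* From (8), $\|\hat X-X\|\le e+2K\sigma$. Letting $s\downarrow\sigma$ in (12) proves (i).

If the gate rejects $X_{\rm w}$ and $e\le K\hat\sigma$, then $\|X_{\rm w}-X\|>2K\hat\sigma-e\ge e$. Hence, in all cases,
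$$
\|\hat X-X\|^2\le\|X_{\rm w}-X\|^2+e^2\mathbf 1_{\{e>K\hat\sigma\}}. \tag{22}
$$

Suppose $\sigma>0$. Put $s_j=2^{-j}\sigma$ and $p=(K/4C_0)^2$, with $K_0$ large enough that $p\ge2$. On the event $\{s_{j+1}<\hat\sigma\le s_j,\ e>K\hat\sigma\}$, one has $e^2\le e^p(Ks_j/2)^{2-p}$. Apply (12) on these events for $j<n$, and apply it with exponent $2$ on $\{\hat\sigma\le s_n\}$. The result is
$$
\limsup_{t\to\infty}\mathbb E\big[e^2\mathbf 1_{\{e>K\hat\sigma\}}\big]
\le C_0^2\,p\,2^{2-p}\sum_{j<n}s_j^2+2C_0^2s_n^2.
$$
As $n\to\infty$, the right side tends to $\frac43C_0^2p\,2^{2-p}\sigma^2$. Since $p=K_0^2\ln(1/\eta)/(16C_0^2)$, a sufficiently large $K_0$ ensures, for all $\eta\le1/2$, that
$$
\limsup_{t\to\infty}\mathbb E\big[e^2\mathbf 1_{\{e>K\hat\sigma\}}\big]\le\eta\sigma^2. \tag{23}
$$
If $\sigma=0$, (23) follows directly from (12). By (22) and (23), it remains to prove (ii) and (iii) for $X_{\rm w}$ with $\eta=0$.

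*Step 5: Comparison with one candidate.* Let $e_j(t)=\|x_j(t)-X(t)\|^2$ for $j\ge1$, and let $f(t)=\mathbb E\sum_iw_i(t)e_i(t)$, using the active level. Fix $j$, and consider a level $n\ge j$ for which the flight belongs to $\mathcal C_n$. With the weights of this level, define
$$
\rho_u(t)=\mathbb E\Big[\sum_iw_i^u(t)e_i(t)-e_j(t)\Big],\qquad |\rho_u(t)|\le D^2.
$$
The true losses and the scores satisfy
$$
(e_i-e_j)-(\hat e_i-\hat e_j)=2\langle x_i-x_j,\,L_n-X\rangle.
$$
The weights and candidates at time $t$ are $\mathcal F_t$-measurable. By (3), replacing the losses by the scores therefore changes $\rho_u(t)$ by at most $2D/n$.

For fixed $t$, the vectors $w^u(t+u\tau)$ are exactly the weights of Lemma 2 for the losses $\hat e_i(t+u\tau)$. The choices of $\gamma_n$ and $N_n$ give
$$
\frac1{N_n}\sum_{u=0}^{N_n-1}\rho_u(t+u\tau)\le\varepsilon_n:=\frac{1+2D}{n},\qquad t\ge0. \tag{24}
$$
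Shifting the argument of $\rho_u$ by $u\tau$ changes its integral over an interval by at most $2D^2u\tau$. Integrating (24) over $[t_1,t_2]\subset[T_n,T_{n+1}]$ thus gives
$$
\int_{t_1}^{t_2}(f-\mathbb Ee_j)\,dt\le\varepsilon_n(t_2-t_1)+2D^2\tau N_n.
$$
For $T\in[T_n,T_{n+1})$, the last terms sum over the levels to at most $2D^2T/n$. The finitely many excluded initial levels contribute a constant. Since $\varepsilon_n\to0$,
$$
\limsup_{T\to\infty}\frac1T\int_0^T(f-\mathbb Ee_j)\,dt\le0. \tag{25}
$$

Suppose now that the flight is stationary. For $t\ge T_n$, the candidates and weights of level $n$ are fixed Borel functions of $W_{T_n}(t)$. Each $\rho_u$ is therefore constant on $[T_n,\infty)$. In this case (24) gives the pointwise conclusion
$$
\limsup_{t\to\infty}\big(f(t)-\mathbb Ee_j(t)\big)\le0. \tag{26}
$$

*Step 6: The random draws.* Under Assumption 3, $X$ is Lipschitz in time. The probability that the clock has not rung by time $t$ is $e^{-t^2/2}$. The expected time since its last ring is at most $\int_0^te^{-ut/2}du\le2/t$.

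The weights, the candidates, and $X$ are predictable. The compensation formula for the clock, applied to its last ring before $t$, gives
$$
\mathbb E\|X_{\rm w}(t)-X(t)\|^2\le\int_0^tu\,e^{-(t^2-u^2)/2}f(u)\,du+o(1). \tag{27}
$$
The kernel in (27) has integral at most one over $u\in[0,t]$, and its mass on any fixed bounded interval tends to zero. Its integral over $t\ge u$ is also at most one, because $u\le t$. Hence
$$
\begin{aligned}
\limsup_{t\to\infty}\mathbb E\|X_{\rm w}-X\|^2&\le\limsup_{t\to\infty}f(t),\\
\int_0^T\mathbb E\|X_{\rm w}-X\|^2dt&\le\int_0^Tf\,dt+o(T).
\end{aligned} \tag{28}
$$

*Step 7: Approximation of other filters.* Projecting position and velocity onto the balls in $\mathcal X$ preserves continuity and cannot increase the error. Competing estimates may therefore be taken to have values in $\mathcal X$.

Let $\phi$ be continuous on a compact set $\mathcal K\subset\mathcal W_r$, and let $\varepsilon>0$. Choose $\delta$ so that the values of $\phi$ differ by at most $\varepsilon$ at points of $\mathcal K$ within distance $3\delta$. Take a finite $\delta$-net of $\mathcal K$. Approximate its paths within $\delta$, and their $\phi$-values within $\varepsilon$, from the two dense sets of Section IV-B. The resulting candidate $x_j$ is within $2\varepsilon$ of $\phi$ on $\mathcal K$. Whenever $\mathbb P(W_r(t)\notin\mathcal K)\le\varepsilon$, it follows that
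$$
\mathbb Ee_j(t)\le\mathbb E\|\phi(W_r(t))-X(t)\|^2+(4D+D^2)\varepsilon. \tag{29}
$$

Since $y$ and $\mathcal Q$ are bounded, Kolmogorov's criterion shows that the laws of $W_r(t)$, $t\ge0$, are tight. One compact set $\mathcal K$ therefore serves for all $t$. Combining (25), (28), and (29), and letting $\varepsilon\to0$, proves (ii).

For (iii), choose $r\in\mathbb N$ and a Borel map $\phi$ whose error at time $r$ is at most $J^\star+\varepsilon$. By stationarity, $\phi(W_r(t))$ has the same error for all $t\ge r$. By Lusin's theorem, $\phi$ is continuous on a compact set that contains $W_r(t)$ with probability at least $1-\varepsilon$. Equations (26), (28), and (29) now give (iii) as $\varepsilon\to0$. ∎

### D. Scope and Implementation

With $p=2$, (9) gives a mean square ultimate bound with no exceptional initial attitudes. Its decay rate and gains do not depend on the initial error. It needs no bound on angular velocity or jerk, and it allows intervals of free fall. For $\sigma=0$ it gives global exponential convergence. The noise model of [1] corresponds to setting the magnetometer and UWB blocks of $\mathcal Q$ to zero and taking the inertial blocks diagonal.

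In (10), both filters are evaluated along the flight actually flown. Any countable family of predictable $\mathcal X$-valued estimates computed from $Y$ can also be interleaved with the candidates, taking $r_i=0$ for them in the definition of $T_n$. The proofs of (25) and (28) are unchanged. Thus (10) can include projected extended or unscented Kalman filters, or the filter of [1], provided they are well defined on these data. After such an addition, (11) is guaranteed in time average.

The complementary stage has fixed dimension and satisfies (9) on its own, without the term $\ln(1/\eta)$. The selection stage requires growing memory and switching frequency, and the output is discontinuous. As in [1], sensor biases are not modeled. The guarantees concern the continuous-time model (2), and no experimental claim is made.

## V. Limit of Attainable Accuracy

Decreasing $\eta$ improves (10) but enlarges the worst-case bound (9). This section shows that no filter avoids this trade-off. The argument adapts the two-point method behind constrained risk inequalities [20].

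**Theorem 2.** Let Assumption 1 hold, and suppose that $m\times g\ne0$, $a_M>\|g\|$, and $\mathcal D$ contains a ball about $P_0$. There are constants $c>0$ and $\eta_0\in(0,1/2]$, and a family $\mathcal M$ of deterministic motions, with the following properties. The motions share their initial state, and they satisfy Assumption 2 and both alternatives of Assumption 3.

Let $\mathcal Q=\sigma q^{-1/2}\mathbf I_q$ with $0<\sigma\le1$, and let $0<\eta\le\eta_0$. Consider any causal filter, which may be randomized and may know $\sigma$. If, on the hover $X\equiv(\mathbf I_3,P_0,0)$, it satisfies
$$
\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\|\hat P-P_0\|^2dt\le\eta\sigma^2, \tag{30}
$$
then
$$
\limsup_{t\to\infty}\ \sup_{\mathcal M}\ \mathbb E\|\hat P(t)-P(t)\|^2\ge c\min\{\sigma^2\ln(1/\eta),1\}. \tag{31}
$$

**Proof.** Fix a unit vector $v$ and a smooth function $\psi$ supported in $[-1,1]$, with $0\le\psi\le1$ and $\psi(0)=1$. Let $\mathcal M$ consist of the motions
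$$
R\equiv\mathbf I_3,\qquad P(u)=P_0+\theta\psi(u-t)v,\qquad t\ge1,\quad0\le\theta\le\theta_0.
$$
Their apparent acceleration is $\ddot P-g$, so all the stated conditions hold if $\theta_0>0$ is small.

By (30), there are arbitrarily large $t$ at which $\mathbb E_0\|\hat P(t)-P_0\|^2\le2\eta\sigma^2$. Here the subscript $0$ refers to the hover. Fix such a $t$, and let the subscript $1$ refer to the motion with parameters $(t,\theta)$.

Since $H$ is Lipschitz, the noise-free outputs of the two motions differ by $O(\theta)$, and only on $[t-1,t+1]$. By the Cameron–Martin formula, the likelihood ratio $\Lambda$ of the measurements up to time $t$ satisfies
$$
\mathbb E_0\Lambda^2=\exp\Big(\frac q{\sigma^2}\int_0^t\|y_1-y_0\|^2du\Big)\le\exp(c_1\theta^2/\sigma^2)
$$
for a constant $c_1>0$. Including the filter's independent random seed does not change $\Lambda$.

Choose $\theta^2=\min\{\theta_0^2,\ \sigma^2\ln(1/\eta)/(2c_1)\}$, so that $\mathbb E_0\Lambda^2\le\eta^{-1/2}$. Let $A=\{\|\hat P(t)-P_0\|\ge\theta/2\}$. Markov's inequality gives
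$$
\mathbb P_0(A)\le8\eta\sigma^2/\theta^2\le c_2\eta,\qquad c_2=8\max\{\theta_0^{-2},\,2c_1/\ln2\}.
$$
By the Cauchy–Schwarz inequality, $\mathbb P_1(A)^2\le c_2\eta^{1/2}$. This is at most $1/4$ if $\eta_0$ is small.

Outside $A$, the position error on motion 1 is at least $\theta/2$. Hence $\mathbb E_1\|\hat P(t)-P(t)\|^2\ge\theta^2/8$, which proves (31). ∎

Property (10) implies (30), because a constant filter is exact on the hover. On the other hand, (9) and $\hat X\in\mathcal X$ bound the ultimate mean square error of the proposed filter by $C\min\{\sigma^2\ln(1/\eta),1\}$, uniformly over the flights. The upper and lower bounds therefore agree up to constants in the range of Theorem 2.

Letting $\eta\to0$ in (31) also shows that a filter satisfying (10) with zero tolerance cannot have a worst-case ultimate bound that vanishes with $\sigma$. The positive tolerance in Theorem 1 is thus necessary for (i) and (ii) to hold together.

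## VI. Conclusion

A stochastic UWB and IMU filter has been constructed for bounded flight regions with nondegenerate anchors, bounded acceleration, and a nonvertical magnetic field. Its error obeys a global exponential moment bound under unknown noise in all sensors. Under Assumption 3, its long-run error is within a chosen tolerance of that of every continuous finite-memory filter and, on stationary flights, of the minimum mean square error. For small tolerances and $\sigma\le1$, the logarithmic cost of this guarantee is of the best possible order. Convergence rates for the selection stage and efficient sampled implementations remain open.

## Appendix: Delayed Reconstruction of the Navigation State

**Proof of Lemma 3.** Fix $n$. All constants and bounds below are uniform over $t\ge0$ and over $\mathcal C_n$.

Call $L(t)$ a *probe* if it is a fixed polynomial in finitely many increments $Y(t+u')-Y(t+u)$ with $0\le u<u'$. Its *span* is the largest offset $u'$ that it uses. Since $y$ and $\mathcal Q$ are bounded, each probe has uniformly bounded conditional moments of every order, given $\mathcal F_t$.

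It suffices to find a vector of probes of span at most $\tau$ whose conditional bias is at most $1/(2n)$. Indeed, projecting this vector onto a ball of radius $B$ makes it bounded. The projection changes its conditional mean by at most $\mathbb E[\|L\|^2\mid\mathcal F_t]/B$, which is below $1/(2n)$ for large $B$.

Both alternatives use the following identity. If $Rb=m$, $R\alpha=\nu$, and $m\times\nu\ne0$, then
$$
R=[\,m,\ \nu,\ m\times\nu\,]\,[\,b,\ \alpha,\ b\times\alpha\,]^{-1}, \tag{32}
$$
and the inverted matrix has determinant $\|b\times\alpha\|^2=\|m\times\nu\|^2$.

### A. Motion Fixed in Advance

Consider all deterministic motions on $[0,\tau]$ with $P\in\mathcal D$, $\|V\|\le v_M$, $\|a\|\le a_M$, and $\|\Omega\|\le n$. The *record* of such a motion is the path $u\mapsto\int_0^uy$. The records are uniformly Lipschitz, so their closure $\mathcal K\subset\mathcal W_\tau$ is compact.

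The initial state is a uniformly continuous function of the record. To prove this, take two motions whose records differ by at most a small $\varepsilon$, and mark the second motion by a prime.

The signals $y_d$ and $y_m$ are uniformly Lipschitz. Averaging over intervals of length $\sqrt\varepsilon$ shows that they differ between the motions by $O(\sqrt\varepsilon)$ throughout $[0,\tau]$. The same holds for $P=F(y_d)$. Since $\dot V$ is bounded, difference quotients with step $\varepsilon^{1/4}$ give $V-V'=O(\varepsilon^{1/4})$.

Let $\Phi(u)=R(0)^\top R(u)$. Then
$$
\frac d{du}(\Phi\Phi'^\top)=\Phi[\Omega-\Omega']_\times\Phi'^\top.
$$
Both $\Phi$ and $\Phi'$ are uniformly Lipschitz, and the primitive of $\Omega-\Omega'$ is $O(\varepsilon)$. Integration by parts gives $\Phi-\Phi'=O(\varepsilon)$. A second integration by parts shows that $\alpha=\int_0^\tau\Phi a\,du$ satisfies $\alpha-\alpha'=O(\varepsilon)$. Finally,
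$$
R(0)\alpha=\nu:=V(\tau)-V(0)-\tau g,\qquad
\|m\times\nu\|\ge\tau\|m\times g\|-2v_M=1.
$$
Formula (32), with $b=y_m(0)$, yields $R(0)-R'(0)=O(\varepsilon^{1/4})$. This proves uniform continuity.

The initial state therefore extends to a continuous function on $\mathcal K$. By the Stone–Weierstrass theorem, it is uniformly approximated by a polynomial in the values of the record at finitely many dyadic fractions of $\tau$.

Write each such value as a sum of increments over a finer dyadic grid of mesh $\delta$, and expand the polynomial. Delete every term containing two increments from the same grid interval. A monomial of degree $r$ loses $O(\delta^{1-r})$ terms, each of size $O(\delta^r)$. The deletion thus changes the polynomial on $\mathcal K$ by $O(\delta)$.

Evaluate the remaining polynomial on the increments of $Y$ after time $t$. Each term is a product of increments over distinct intervals. Under alternative (a), the signal part of each increment is $\mathcal F_0$-measurable, and the noise part is a martingale increment. Conditioning successively from the last interval to the first replaces every increment by its signal part. The conditional mean of the probe is therefore the polynomial evaluated on the noise-free record, which approximates $X(t)$ as closely as required.

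### B. Motion under Feedback

Under feedback, later signal values can depend on earlier noise, so the preceding factorization is not available. The construction below uses nested time scales instead.

Call a scalar quantity $\varphi(t)$, defined for every flight in $\mathcal C_n$, *accessible* if for every $\varepsilon>0$ there is a probe of span at most $\varepsilon$ such that
$$
|\mathbb E[L(t)\mid\mathcal F_t]-\varphi(t)|\le\varepsilon
$$
almost surely, for all $t$ and all flights in $\mathcal C_n$. Constants are accessible, as are linear combinations and uniform limits of accessible quantities. Two further rules hold.

*Differentiation.* If $\varphi$ is accessible and $\dot\varphi$ is uniformly Lipschitz, then $\dot\varphi$ is accessible. Take a probe $L$ for $\varphi$ with accuracy and span at most $\delta^2$. Then $(L(t+\delta)-L(t))/\delta$ has conditional mean $\dot\varphi(t)+O(\delta)$ and span at most $\delta+\delta^2$.

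*Multiplication by a measured signal.* Suppose that $\varphi$ is accessible, bounded, and uniformly Lipschitz, and that a component $y_i$ of $y$ is uniformly Lipschitz. Then $y_i\varphi$ is accessible. To see this, put $A=(Y_i(t+\delta)-Y_i(t))/\delta$. For $\delta\le1$,
$$
\mathbb E[A\mid\mathcal F_t]=y_i(t)+O(\delta),\qquad
\mathbb E[\,|A|\mid\mathcal F_t]\le C\delta^{-1/2}.
$$
Take a probe $L$ for $\varphi$ with accuracy and span at most $\delta$. Then
$$
\mathbb E[L(t+\delta)\mid\mathcal F_{t+\delta}]=\varphi(t)+\zeta,\qquad |\zeta|\le C\delta.
$$
The remainder $\zeta$ may be correlated with $A$, but its bound holds almost surely. Since $A$ is $\mathcal F_{t+\delta}$-measurable,
$$
\mathbb E[A\,L(t+\delta)\mid\mathcal F_t]=y_i(t)\varphi(t)+O(\sqrt\delta).
$$
This probe has span at most $2\delta$, which proves the rule.

Under alternative (b), the vector $\chi=(a,y_m,y_d)$ is uniformly Lipschitz. It remains in a compact set on which $\|y_m\times a\|\ge1/n$. Let $\varphi$ be bounded, uniformly Lipschitz, and accessible. By induction, its product with any polynomial in $\chi$ is accessible. By polynomial approximation, so is its product with any continuous function of $\chi$ on that compact set.

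Taking $\varphi=1$ shows that the components of $P=F(y_d)$ are accessible. Both $V$ and $\dot V=Ra+g$ are uniformly Lipschitz. Two applications of the differentiation rule therefore show that the components of $V$ and of $\nu=Ra$ are accessible.

Finally, apply (32) with $b=y_m$ and $\alpha=a$. It expresses each entry of $R$ as a linear combination of $1,\nu_1,\nu_2,\nu_3$, with coefficients that are continuous functions of $\chi$. Since $\nu$ is bounded and uniformly Lipschitz, the entries of $R$ are accessible. Choosing the accuracy and span small enough completes the proof. ∎
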